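# How Much Do Extra Parties Help? A Square-root Threshold for Deterministic Unique-disjointness

Claude

*Autonomous unpublished manuscript*

## Abstract

Unique-disjointness is a standard source of communication lower bounds, and it becomes easier as parties are added. We ask how much easier it can become for deterministic blackboard protocols, and whether the logarithmic factor of the sparse two-party problem survives.

Using a density argument on shattered sets, together with new protocols, we prove the following for $k\ge 2$ parties holding subsets of $[n]$:

- For sets of unrestricted size, the complexity is $\Theta(n/k+\sqrt n)$ for every $k$. It is $(\log_2 e+o(1))\,n/k$ when $k\to\infty$ and $k=o(\sqrt n)$.
- For sets of size at most $s=o(\sqrt n)$ and $k\ge s$ parties, the complexity is $(1+o(1))\,s\log_2(n/s^2)$. The lower bound holds for every $k$. Thus the range $s\le n^{1/2-\epsilon}$ in the two-party $\Omega(s\log(n/s))$ bound of Yang and Zhang is exactly the range in which that bound holds uniformly in $k$.
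- For sets drawn from any downward-closed family, the complexity with sufficiently many parties is determined, up to a logarithmic factor, by the number of members of each size.

We also give a protocol for all $n,s,k$. When $k<\min\{s,n/s\}$ and $s\ge n^{1/2-o(1)}$, we prove it optimal only among protocols with $O(k)$ messages.

## 1 Introduction

*Set-disjointness* is central to communication complexity, and many reductions use its promise version, *unique-disjointness*. In the $k$-party problem, each party holds a subset of $[n]$. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise pairwise disjoint. The parties must decide which case holds by writing on a shared blackboard.

Alon, Matias and Szegedy [AMS99] introduced this problem to prove streaming lower bounds. Work on information complexity [BJKS04, CKS03, Gro09, Jay09] then led to the randomized lower bound $\Omega(n/k)$. The promise is what makes extra parties useful: without it, deciding whether the sets have a common element costs $\Theta(n\log k+k)$ bits [BO15].

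Deterministic protocols are less well understood. Yang and Zhang [YZ23] proved two deterministic lower bounds by density increment arguments. The first is a bound on the size of monochromatic rectangles, which gives $\Omega(n/k)$ for $k$ parties. The second is an $\Omega(s\log(n/s))$ bound for two parties whose sets have size at most $s\le n^{1/2-\epsilon}$, extending results of Kushilevitz and Weinreb [KW09] and of Loff and Mukhopadhyay [LM19]. Yang and Zhang trace the restriction on $s$ to a thickness lemma, and they expect that it can be removed.

The two settings are closely related, because $k$ pairwise disjoint sets have average size at most $n/k$. The best earlier deterministic protocol we know of finds a party with a small set and lets it write down that set. This costs $O((n/k)\log k+k)$ bits (see [KPW21, Section 1]), and the factor $\log k$ is precisely $\log(n/s)$ at $s=n/k$. In this paper we study a question that does not seem to have been raised:

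> *Does the logarithmic factor of sparse unique-disjointness survive when the number of parties grows?*

With enough parties, the factor becomes $\log(n/s^2)$. It therefore survives throughout the range of [YZ23] and disappears at $s=\sqrt n$.

### 1.1 Our results

For $k\ge2$ and $1\le s\le n$, let $D(n,s,k)$ be the deterministic blackboard complexity of $k$-party unique-disjointness on subsets of $[n]$ of size at most $s$. All implied constants are absolute.

We begin with sets of unrestricted size.

**Theorem 1.1.** *For all $n\ge1$ and $k\ge2$,*
$$D(n,n,k)=\Theta\left(n/k+\sqrt n\right).$$
*If $k\to\infty$ and $k=o(\sqrt n)$, then $D(n,n,k)=(\log e+o(1))\,n/k$.*

This removes the factor $\log k$ from the known upper bound. It also shows that, for growing $k=o(\sqrt n)$, a deterministic protocol attains the rectangle bound of [KW15, YZ23], including its leading constant. For two parties, Sergeev [Ser26] recently showed that this bound is essentially tight for rectangle covers.

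Our second result answers the question above.

**Theorem 1.2.** *Let $s\le\sqrt n$. For every $k\ge2$,*
$$D(n,s,k)=\Omega\left(s\log(2+n/s^2)\right),$$
*and this is tight when $k\ge s$. If $s=o(\sqrt n)$, then $D(n,s,k)\ge(1-o(1))\,s\log(n/s^2)$ for every $k\geq 2$, and $D(n,s,k)=(1+o(1))\,s\log(n/s^2)$ when also $k\ge s$.*

For $k=2$, the lower bound contains the sparse theorem of [YZ23]. Theorems 1.1 and 1.2 together show that a bound $\Omega(s\log(2n/s))$ holds uniformly in $k$ if and only if $s\le n^{1/2-\Omega(1)}$. In particular, any proof that extends the two-party bound beyond this range must use the number of parties.

Both upper bounds, up to constant factors, are cases of one formula. A *message* is a maximal run of bits written by one party, and a protocol is *one-way* if the parties speak in increasing order. Put
$$m=\min\{k,s,\sqrt n\},\qquad B(n,s,k)=\min\Big\{s,\frac nm\Big\}\cdot\log\Big(2+\frac n{ms}\Big).$$

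**Theorem 1.3.** *For all $k\ge2$ and $1\le s\le n$, there is a deterministic one-way protocol of cost $O(B)$, where $B=B(n,s,k)$. Conversely:*

1. *If $k\ge\min\{s,n/s\}$, then $D(n,s,k)=\Omega(B)$.*
2. *If $s\le n^{1/2-\epsilon}$ with $0<\epsilon\le1/2$, then $D(n,s,k)=\Omega(\epsilon B)$.*
3. *For all parameters and every integer $r\ge1$, a deterministic protocol with at most $rk$ messages costs $\Omega(B/\log(2r))$.*

Our last result replaces sparsity by an arbitrary downward-closed constraint. A family $\Delta\subseteq2^{[n]}$ is *hereditary* if it contains all subsets of each of its members. Examples are the independent sets of a graph or of a matroid. Let $D_k(\Delta)$ be the deterministic complexity when all $k$ sets lie in $\Delta$, and define
$$\kappa(\Delta)=\min\Big\{T\in\mathbb Z,\ T\ge2:\ \sum_{z\in\Delta}T^{-|z|}\le2^T\Big\}.$$

**Theorem 1.4.** *Let $\Delta$ be a hereditary family containing a nonempty set, and let $\kappa=\kappa(\Delta)$. Then $D_k(\Delta)\ge\kappa$ for every $k\ge2$, and $D_k(\Delta)\le\kappa\log\kappa+O(\kappa)$ for every $k\ge\kappa$.*

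### 1.2 Our techniques

Our new lower bounds come from one inequality, in which the number of parties does not appear.

**Theorem 1.5.** *Let $\Delta$ be hereditary, and let $k\ge2$ and $T\ge1$ be integers. A deterministic protocol with at most $T$ messages that solves $k$-party unique-disjointness on $\Delta$ has at least*
$$\sum_{z\in\Delta}T^{-|z|}$$
*leaves.*

We prove it by removing one message at a time. After the first message, the speaker's set is known to lie in some family $F\subseteq\Delta$, which need not be hereditary. We reserve a random $1/T$ fraction of the universe for that speaker. No other party will use these elements, so the speaker may add them to its set without changing the answer.

On the remaining elements, we keep the largest hereditary family whose members can all be completed into $F$ in this way. A change of measure turns the weighted size of this family into a count of shattered sets. Pajor's form of the Sauer–Shelah lemma then shows that no weight is lost on average.

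Our protocols maintain a public set $U$ that contains the common element, if there is one. By the promise, some party has few elements in $U$. That party announces a coarse superset of those elements, which shrinks $U$ by a constant factor. We then look for a new party that has few elements in the smaller set. Changing the speaker makes the costs decay geometrically, and this removes the logarithm.

**Connections to lifting theorems.** The proofs in [LM19, YZ23] follow the Raz–McKenzie simulation [RM99], which maintains a thick set and projects away a coordinate when it becomes thin. Our hereditary family plays the role of the thick set, and Pajor's lemma replaces both the thickness lemma and the full-range lemma. Handing an element to a single party is the projection used in [KW15, YZ23]. The change of measure, which adds a set to a random set, is familiar from work on sunflowers and thresholds [ALWZ21, PP24].

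**Connections to randomized communication.** Announcing supersets is the idea behind the $O(s)$-bit randomized protocol of Håstad and Wigderson [HW07]. In their protocol randomness guarantees progress, and in ours the pigeonhole principle does. Their protocol also shows that, for $s=o(\sqrt n)$, Theorem 1.2 cannot follow from a method that also lower bounds randomized communication.

## 2 Preliminary

Logarithms are to base $2$. We will use the inequality $\log(1+t)\ge t$ for $0\le t\le1$.

**Definition 2.1 (Protocol).** A deterministic blackboard protocol is a binary tree. Each internal node is owned by one party and carries a function from that party's inputs to $\{0,1\}$, which selects the next node. Each leaf carries an output. The *cost* is the depth of the tree.

A *message* on a root-to-leaf path is a maximal run of consecutive internal nodes with the same owner. The protocol has *at most $T$ messages* if every path does.

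A protocol of cost $c$ has at most $2^c$ leaves and at most $c$ messages. The inputs that reach a given node form a rectangle $X_1\times\dots\times X_k$.

**Definition 2.2 (Unique-disjointness).** A tuple of sets $(x_1,\dots,x_k)$ is a *no* instance if $x_i\cap x_j=\emptyset$ for all $i\ne j$. It is a *yes* instance if there is an element $a$ with $x_i\cap x_j=\{a\}$ for all $i\ne j$. A protocol *solves the problem on $\Delta$* if it is correct on all no and yes instances in $\Delta^k$.

We regard the empty family as hereditary.

**Fact 2.3.** *If a hereditary family $\Delta$ contains a nonempty set, then every protocol solving the problem on $\Delta$ has a path with at least two messages. In particular, its cost is at least $2$.*

*Proof.* Take $\{a\}\in\Delta$ and consider the yes instance $(\{a\},\dots,\{a\})$. If at most one party speaks on this input, replace the sets of all silent parties by $\emptyset$. This gives a no instance that reaches the same leaf. ∎

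A family $F$ *shatters* a set $z$ if, for every $z'\subseteq z$, some $x\in F$ satisfies $x\cap z=z'$. We use two known lemmas, whose short proofs are recalled in Appendix A.

**Lemma 2.4 (Pajor [Paj85]).** *Every family $F\subseteq2^{[n]}$ shatters at least $|F|$ sets.*

**Lemma 2.5 ([KW15] for $k=2$; [YZ23, Section 3]).** *A rectangle in $(2^{[n]})^k$ that contains no yes instance contains at most $k^n$ of the $(k+1)^n$ no instances.*

The statement in [YZ23] is slightly weaker, but the proof there gives this form.

## 3 Deterministic lower bound for any number of parties

This section proves Theorem 1.5.

**Definition 3.1 (Density function).** For a family $F\subseteq2^{[n]}$ and an integer $T\ge1$, let
$$\Phi_T(F)=\sum_{x\in F}T^{-|x|}.$$

**Definition 3.2 (Projection).** For $F\subseteq2^{[n]}$ and $A\subseteq[n]$, let
$$\Pi_A(F)=\{z\subseteq[n]\setminus A:\ \text{for every }z'\subseteq z\text{ there is }x\in F\text{ with }x\setminus A=z'\}.$$

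The following fact is immediate from the definition.

**Fact 3.3.** *The family $\Pi_A(F)$ is hereditary. If $F\subseteq\Delta$ and $\Delta$ is hereditary, then $\Pi_A(F)\subseteq\Delta$.*

A suitable projection preserves the density when $T$ is lowered by one.

**Lemma 3.4 (Projection lemma).** *For every $F\subseteq2^{[n]}$ and every integer $T\ge2$, there is a set $A\subseteq[n]$ with*
$$\Phi_{T-1}(\Pi_A(F))\ge\Phi_T(F).$$

We first deduce the theorem.

*Proof of Theorem 1.5.* We use induction on $T$. If $\Delta\subseteq\{\emptyset\}$, then $\Phi_T(\Delta)\le1$ and there is nothing to prove. By Fact 2.3, this covers $T=1$. We may therefore assume that $T\ge2$ and that the root is an internal node. Let party $j$ own it.

On each root-to-leaf path, mark the first node that is a leaf or is owned by a party other than $j$. For a marked node $v$, let $\mathcal P_v$ be the subtree rooted at $v$, and let $F_v\subseteq\Delta$ be the inputs of party $j$ that lead to $v$. The families $F_v$ partition $\Delta$. The subtrees $\mathcal P_v$ partition the leaves, and each has at most $T-1$ messages.

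Fix $v$. Choose $A$ by applying Lemma 3.4 to $F_v$, and put $\Delta_v=\Pi_A(F_v)$. For each $z\in\Delta_v$, fix a set $w(z)\in F_v$ with $w(z)\setminus A=z$.

Given $(z_1,\dots,z_k)\in\Delta_v^k$, the parties run $\mathcal P_v$, with party $j$ using $w(z_j)$ in place of $z_j$. By Fact 3.3, the modified tuple lies in $\Delta^k$, and it reaches $v$ in the original protocol. The elements added by party $j$ belong to $A$, which the other sets avoid. Hence all pairwise intersections are unchanged.

We have obtained a protocol that solves the problem on $\Delta_v$ and has the same tree and owners as $\mathcal P_v$. By induction, its number of leaves is at least
$$\Phi_{T-1}(\Delta_v)\ge\Phi_T(F_v).$$
Summing over the marked nodes gives at least $\Phi_T(\Delta)$ leaves. ∎

*Proof of Lemma 3.4.* Let $\mu$ be the distribution on subsets of $[n]$ that includes each element independently with probability $1/T$. For $Z\subseteq[n]$, write
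$$F[Z]=\{x\in F:x\subseteq Z\}.$$

Fix $z\subseteq[n]$, and let $A$ be disjoint from $z$. For $z'\subseteq z$, the equality $x\setminus A=z'$ holds exactly when $x\subseteq A\cup z$ and $x\cap z=z'$. Therefore
$$z\in\Pi_A(F)\iff F[A\cup z]\text{ shatters }z.$$

The map $A\mapsto A\cup z$ is a bijection from the sets disjoint from $z$ to the sets containing $z$, and
$$\mu(A\cup z)=(T-1)^{-|z|}\,\mu(A).$$
Moreover, $z\in\Pi_A(F)$ requires $A\cap z=\emptyset$, and $F[Z]$ can shatter $z$ only if $z\subseteq Z$. It follows that
$$(T-1)^{-|z|}\Pr_{A\sim\mu}\big[z\in\Pi_A(F)\big]=\Pr_{Z\sim\mu}\big[F[Z]\text{ shatters }z\big].$$

Summing over $z$ and applying Lemma 2.4 to $F[Z]$, we get
$$
\begin{aligned}
\mathbb E_{A\sim\mu}\big[\Phi_{T-1}(\Pi_A(F))\big]
&=\mathbb E_{Z\sim\mu}\big[\,|\{z:F[Z]\text{ shatters }z\}|\,\big]\\
&\ge\mathbb E_{Z\sim\mu}\big[\,|F[Z]|\,\big]\\
&=\sum_{x\in F}T^{-|x|}.
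\end{aligned}
$$
Some $A$ attains at least the expectation. ∎

## 4 Tight bounds for multi-party unique-disjointness

We now give the protocols and prove Theorem 1.1. Whenever the blackboard reveals that the promise is violated, a protocol stops with an arbitrary output.

**Definition 4.1 (Candidate set).** A *candidate set* is a set $U\subseteq[n]$, determined by the blackboard, that contains the common element whenever the input is a yes instance.

After the common element is deleted, if there is one, the parties' sets are pairwise disjoint. This gives the following fact.

**Fact 4.2.** *Suppose the input satisfies the promise. For every $U\subseteq[n]$, among any $h$ parties there is a party $j$ with $|x_j\cap U|\le\lfloor|U|/h\rfloor+1$.*

**Lemma 4.3 (Shrinking lemma).** *Given a candidate set of size $u$, any $g\ge2$ of the parties can solve the problem by a one-way protocol of cost at most $48u/g+2g$.*

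*Proof.* We use induction on $g$. Let $U$ be the candidate set. If $g<32$ or $u<16$, the first party writes the intersection of its set with $U$, and the second says whether its own set meets this intersection. This costs $u+1\le48u/g+2g$ bits.

Otherwise, put $h=\lfloor g/2\rfloor\ge16$ and $t=\lfloor u/h\rfloor+1$. Split $U$ in a fixed way into $8t$ blocks, possibly empty, each of size at most $\lceil u/(8t)\rceil$.

The first $h$ parties say in turn whether they have at most $t$ elements in $U$. By Fact 4.2, one of them does. The first such party immediately writes $8t$ more bits, indicating which blocks its set meets. The union $U'$ of these blocks is a candidate set, and
$$|U'|\le t\Big\lceil\frac u{8t}\Big\rceil\le\frac u8+t\le\frac u8+\frac u{16}+1\le\frac u4.$$

The last $g-h\ge g/2$ parties continue recursively with $U'$. Since $h\ge g/3$, we have $8t\le24u/g+8$. The total cost is at most
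$$h+\Big(\frac{24u}g+8\Big)+\Big(\frac{24u}g+2(g-h)\Big)\le\frac{48u}g+2g.\qquad∎$$

To get the right leading constant, we shrink the candidate set in smaller steps.

**Lemma 4.4.** *If $k\to\infty$ and $k=o(\sqrt n)$, then $D(n,n,k)\le(\log e+o(1))\,n/k$.*

*Proof.* Fix $0<\delta<1/2$. Start with $U=[n]$, and repeat the following step while $u=|U|\ge\delta n$. All $o(1)$ terms are for fixed $\delta$ and are uniform in $u$.

Put $t=\lfloor u/k\rfloor+1$ and $d=\lceil\delta u\rceil$. Then $t=(1+o(1))u/k$ and $d/(u-t)=\delta+o(1)$. A uniformly random $d$-subset of $U$ avoids a fixed subset of size at most $t$ with probability at least
$$\prod_{i=0}^{t-1}\Big(1-\frac d{u-i}\Big)\ge\Big(1-\frac d{u-t}\Big)^t=:p.$$
The probability that none of $\lceil u/p\rceil$ independent samples avoids it is at most $e^{-u}$. Since $2^ue^{-u}<1$, there is a list of $\lceil u/p\rceil$ subsets of $U$, each of size $d$, such that every subset of $U$ of size at most $t$ avoids one of them. Fix such a list for each $U$ in advance.

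Every party says whether it has at most $t$ elements in $U$. The first one that does, which exists by Fact 4.2, names a member of the list that its set avoids. Deleting this member from $U$ leaves a candidate set.

Because $k+\log n=o(n/k)$, this step costs
$$k+\log\frac1p+O(\log n)=(1+o(1))\frac uk\log\frac1{1-\delta}\le(1+o(1))\frac dk\cdot\frac1\delta\log\frac1{1-\delta}.$$
The values of $d$ over all steps sum to at most $n$. Once $|U|<\delta n$, we finish by Lemma 4.3 with $g=k$. The total cost is at most
$$\Big(\frac1\delta\log\frac1{1-\delta}+48\delta+o(1)\Big)\frac nk.$$
Letting $\delta$ tend to $0$ proves the lemma. ∎

*Proof of Theorem 1.1.* Lemma 4.3 with $U=[n]$ and $g=\min\{k,\lceil\sqrt n\rceil+1\}$ gives the upper bound $O(n/k+\sqrt n)$.

Now consider a protocol of cost $c$. Theorem 1.5 with $\Delta=2^{[n]}$ and $T=c$ gives
$$2^c\ge(1+1/c)^n\ge2^{n/c},$$
so $c\ge\sqrt n$. Lemma 2.5 gives $2^ck^n\ge(k+1)^n$, so
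$$c\ge n\log(1+1/k)\ge n/k.$$
This proves the first assertion. The second follows from Lemma 4.4 and the estimate $\log(1+1/k)=(\log e-o(1))/k$. ∎

**Remark 4.5.** For unrestricted sets, the bound $c\ge\sqrt n$ also follows from Lemma 2.5. At most $c$ parties speak on any path, so naming them in order of first appearance gives a protocol for $\min\{c,k\}$ parties. We need Theorem 1.5 for the logarithmic factor in the next section.

## 5 Deterministic bounds for sparse unique-disjointness

We start with the protocol. Recall that $m=\min\{k,s,\sqrt n\}$.

**Lemma 5.1.** *For sets of size at most $s$, there is a one-way protocol of cost $O(n/m)$ if $s\ge n/m$, and of cost at most $s\log(n/(ms))+O(s)$ if $s\le n/m$.*

*Proof.* We use the first $g=\max\{2,\lceil m\rceil\}$ parties. Note that $g\le k$ and $m\le g\le2m$. Lemma 4.3 with $U=[n]$ costs $O(n/m+m)$, which is $O(n/m)$ since $m\le\sqrt n$. This proves the first claim.

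Suppose that $s\le n/m$. Split $[n]$ into $\lceil n/g\rceil\le2n/m$ blocks of size at most $g$. Party 1 names the collection of blocks that its set meets. There are at most $(2en/(ms))^s$ collections of at most $s$ blocks, so this takes at most $s\log(n/(ms))+O(s)$ bits.

The union of these blocks is a candidate set of size at most $gs$. Lemma 4.3, starting again with party 1, finishes with at most $48s+2g=O(s)$ further bits. ∎

*Proof of Theorem 1.2.* If $s\le\sqrt n$ and $k\ge s$, then $m=s$, and Lemma 5.1 gives
$$D(n,s,k)\le s\log(n/s^2)+O(s).$$
This proves both upper bounds.

For the lower bounds, let $k\ge2$ be arbitrary. By Theorem 1.5, a protocol of cost $c$ with at most $T$ messages satisfies
$$2^c\ge\binom nsT^{-s}\ge\Big(\frac n{sT}\Big)^s.\tag{1}$$
Take $T=c$, and write $\lambda=c/s$ and $L=\log(n/s^2)\ge0$. Then (1) becomes
$$\lambda2^\lambda\ge2^L.$$
Since $2^L\ge1$, we have $\lambda\ge1/2$. Since $\lambda\le2^\lambda$, we also have $\lambda\ge L/2$. Hence $c=\Omega(s\log(2+n/s^2))$.

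Finally, if $\lambda<L$, then $\lambda\ge L-\log\lambda\ge L-\log L$. When $s=o(\sqrt n)$ we have $L\to\infty$, and so $\lambda\ge(1-o(1))L$. ∎

For Theorem 1.3, we also need the rectangle bound for sets of bounded size.

**Lemma 5.2.** *If $2\le k\le s$, then $D(n,s,k)\ge\min\{s,n/k\}/12$.*

*Proof.* Let $n'=\lfloor\min\{n,ks\}/6\rfloor$, and choose a uniformly random no instance over $[n']$. Each element goes independently to one of the $k$ parties or to nobody. For every $j$,
$$\Pr[\,|x_j|>s\,]\le\binom{n'}{s+1}(k+1)^{-(s+1)}\le(e/6)^{s+1}\le2^{-(s+1)}.$$
Since $k\le s$, at least half of these no instances consist of sets of size at most $s$.

Take a protocol of cost $c$. The tuples of subsets of $[n']$ of size at most $s$ that reach a given no leaf form a rectangle without yes instances. Lemma 2.5 therefore gives $2^ck^{n'}\ge(k+1)^{n'}/2$. Thus
$$c\ge n'/k-1\ge\min\{s,n/k\}/6-2.$$
The lemma follows because $c\ge2$ by Fact 2.3. ∎

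*Proof of Theorem 1.3.* The upper bound is Lemma 5.1.

*Item 1.* If $s\le\sqrt n$, the hypothesis says that $k\ge s$. Then $B=s\log(2+n/s^2)$, and Theorem 1.2 applies.

If $s>\sqrt n$, the hypothesis says that $k\ge n/s$. Then $m=\min\{k,\sqrt n\}$ and $ms\ge n$, so $B=\Theta(n/m)$. When $k\ge\sqrt n$, Theorem 1.2 for sets of size at most $\lfloor\sqrt n\rfloor$ gives $\Omega(\sqrt n)$. When $k<\sqrt n$, Lemma 5.2 gives $\Omega(n/k)$.

*Item 2.* We have $B\le s\log(2+n)$ and
$$\log(2+n/s^2)\ge\log(2+n^{2\epsilon})\ge2\epsilon\log(2+n).$$
The claim follows from Theorem 1.2.

*Item 3.* By item 1, we may assume that $k<\min\{s,n/s\}$. Then $m=k$ and $B\le s\log(3n/(ks))$. If the protocol has cost $c$, then (1) gives $c\ge s\log(n/(rks))$, and Lemma 5.2 gives $s\le12c$. Hence
$$B\le c+s\log(3r)\le c\,(1+12\log(3r)).\qquad∎$$

### 5.1 Arbitrary hereditary families

For a general family, party 1 describes a small part of its set, and this part determines a small candidate set. This is the fingerprint idea of the container method, which goes back to Kleitman and Winston [KlW82].

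*Proof of Theorem 1.4.* A protocol of cost $c$ has $c\ge2$ by Fact 2.3 and $\Phi_c(\Delta)\le2^c$ by Theorem 1.5. Thus $c\ge\kappa$.

For the upper bound, note that each member of $\Delta$ of size at most $\kappa$ contributes at least $\kappa^{-\kappa}$ to $\Phi_\kappa(\Delta)\le2^\kappa$. So there are at most $(2\kappa)^\kappa$ such members.

Let $N(z)$ be the number of members of $\Delta$ that have size exactly $\kappa$ and contain $z$. When $|z|<\kappa$ and $N(z)>0$, define
$$C(z)=z\cup\Big\{a\notin z:\ N(z\cup\{a\})\ge\frac{N(z)}{2\kappa}\Big\}.$$
Since $\sum_{a\notin z}N(z\cup\{a\})=(\kappa-|z|)N(z)$, we have
$$|C(z)|\le|z|+2\kappa(\kappa-|z|)\le2\kappa^2.$$

Let $x\in\Delta$ have size at least $\kappa$. By heredity, $N(z)>0$ for every $z\subseteq x$ of size at most $\kappa$. We claim that $x\subseteq C(z)$ for some $z\subseteq x$ with $|z|<\kappa$.

If not, start with $z_0=\emptyset$, and obtain $z_{i+1}$ from $z_i$ by adding an element of $x\setminus C(z_i)$. Then $N(z_{i+1})<N(z_i)/(2\kappa)$ for all $i<\kappa$. This gives the contradiction
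$$1=N(z_\kappa)<\frac{N(\emptyset)}{(2\kappa)^\kappa}\le1.$$

In the protocol, party 1 first says whether $|x_1|<\kappa$. If so, it names $x_1$, which is a candidate set. Otherwise it names a set $z$ as in the claim, and $C(z)$ is a candidate set. This costs at most $1+\lceil\kappa\log(2\kappa)\rceil$ bits. In both cases the candidate set has size at most $2\kappa^2$, so Lemma 4.3 with $g=\kappa$ finishes with $O(\kappa)$ bits. ∎

### 5.2 Discussions and open problems

We have not determined $D(n,s,k)$ for all parameters. When $k<\min\{s,n/s\}$ and the number of messages is unrestricted, Theorem 1.2 and Lemmas 5.1 and 5.2 give
$$\Omega\Big(s\log\Big(2+\frac n{s^2}\Big)\Big)\le D(n,s,k)\le O\Big(s\log\Big(2+\frac n{ks}\Big)\Big).$$
We conjecture that the upper bound is tight, with a constant independent of $k$.

Our proof loses in this range because it reserves new elements for every message, even when the speaker has spoken before. The conjecture would follow if the number of messages in Theorem 1.5 could be replaced by the number of parties. Lemma 2.5 shows that this replacement is valid for $\Delta=2^{[n]}$.

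We also do not know whether the factor $\log\kappa$ in Theorem 1.4 is necessary, or what the leading constant in Theorem 1.1 is when $k=\Omega(\sqrt n)$.

## References

[ALWZ21] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[AMS99] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS* 58, 1999.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS* 68, 2004.

[BO15] M. Braverman and R. Oshman. The communication complexity of number-in-hand set disjointness with no promise. ECCC TR15-002, 2015.

[CKS03] A. Chakrabarti, S. Khot and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*, 2003.

[Gro09] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

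[HW07] J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing* 3, 2007.

[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[KlW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 1982.

[KPW21] A. Kamath, E. Price and D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. *CCC*, 2021. arXiv:2105.11338.

[KW09] E. Kushilevitz and E. Weinreb. The communication complexity of set-disjointness with small sets and 0-1 intersection. *FOCS*, 2009.

[KW15] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53, 2015.

[LM19] B. Loff and S. Mukhopadhyay. Lifting theorems for equality. *STACS*, 2019. ECCC TR18-175.

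[Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[PP24] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS* 37, 2024.

[RM99] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[Ser26] I. S. Sergeev. Upper bounds for the monotone rank of the unique disjointness matrix. arXiv:2607.27014, 2026.

[YZ23] G. Yang and J. Zhang. Lifting theorems meet information complexity: known and new lower bounds of set-disjointness. arXiv:2309.13517, 2023.

## A Missing proofs in Section 2

*Proof of Lemma 2.4.* We use induction on $n$. The case $n=0$ is clear. Let
$$F_0=\{x\in F:n\notin x\},\qquad F_1=\{x\setminus\{n\}:x\in F,\ n\in x\}.$$
A set $z\subseteq[n-1]$ shattered by $F_0$ or by $F_1$ is shattered by $F$. If both families shatter $z$, then $F$ also shatters $z\cup\{n\}$. By induction, $F$ therefore shatters at least $|F_0|+|F_1|=|F|$ sets. ∎

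*Proof of Lemma 2.5.* We use induction on $n$. The case $n=0$ is clear. Let $R=X_1\times\dots\times X_k$ contain no yes instance. For each $j$, define a rectangle $R_j$ over $[n-1]$ by giving party $j$ the family $\{x\setminus\{n\}:x\in X_j\}$, and each party $i\ne j$ the family $\{x\in X_i:n\notin x\}$. A yes instance in $R_j$ would extend to one in $R$, so there is none.

A no instance $y$ over $[n-1]$ has $k+1$ extensions to a no instance over $[n]$. At most $k$ of them lie in $R$. Otherwise $y_i\cup\{n\}\in X_i$ for all $i$, and $R$ would contain a yes instance.

If exactly one extension lies in $R$, then $y$ belongs to at least one $R_j$. If at least two do, then every party lacks the element $n$ in one of them. In that case $y_i\in X_i$ for all $i$, so $y$ belongs to all $k$ rectangles $R_j$.

Hence the number of no instances in $R$ is at most the sum of the corresponding numbers for $R_1,\dots,R_k$. By induction, this sum is at most $k\cdot k^{n-1}=k^n$. ∎
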